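# Finite Dimensional Distributions, Exact Smoothness and Optimal Prediction of (skew) $t$ Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $t$ and skew-$t$ processes of Bevilacqua, Caamaño, Arellano-Valle and Morales-Oñate, who obtained the bivariate density in the $t$ case. We give the joint density of both processes at any number of sites, for every nonsingular correlation matrix. It is an explicit series, and for integer degrees of freedom $\nu$ its relative truncation error is bounded uniformly in the data. We also show that the $t$ process inherits $m$ mean-square derivatives from its Gaussian parent exactly when $\nu>2m+2$, in place of the earlier condition $\nu>4m+2$. A skew-$t$ process with nonzero skewness never has two. Finally, we obtain the optimal predictor. For a Matérn parent of smoothness $\psi>1$, kriging the $t$ process attains the optimal error rate if and only if $\nu\ge 2\psi+2$.

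*Keywords:* Heavy-tailed processes; Mean-square differentiability; Multivariate Gamma distribution; Nonlinear prediction; Permanents.

## 1 Introduction

Likelihood inference and optimal prediction for a spatial process both rest on its finite dimensional distributions. These are immediate for Gaussian processes, but are rarely available for models with heavy tails or asymmetry.

One way to obtain heavy tails is to divide a Gaussian process by a spatially varying random scale (Palacios and Steel, 2006). A chi-squared scale gives the $t$ process, which appears in Worsley (1994) and Leonenko and Olenko (2014). Bevilacqua et al. (2018), henceforth BCAM, developed it as a geostatistical model and added a skew-$t$ version. They found its correlation function and a condition for mean-square differentiability. Their Theorem 2.3 expresses the bivariate $t$ density through the Appell function $F_4$; related bivariate laws are in Siddiqui (1967) and Miller (1968). BCAM left open the distribution at three or more sites, the optimal predictor, and even the bivariate distribution in the skew-$t$ case.

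More is known about the denominator, whose law is the multivariate Gamma distribution of Krishnamoorthy and Parthasarathy (1951). Series expansions are given by Jensen (1970) and Royen (1991), and in the infinitely divisible case by Marcus and Rosen (2017). We use an expansion of this kind, together with the device of Ruben (1962) of choosing a free scale so that a series converges and has nonnegative terms.

On prediction, the closest work is Bevilacqua and Araya (2026). Under Gaussian–Sobolev conditions on the transformation, they show that a transformed Gaussian field inherits mean-square regularity and that kriging is asymptotically optimal. They also give examples in which nonlinear prediction does better. The sufficiency parts of our thresholds are results of the same kind. Our aim is to locate the exact thresholds for the $t$ process and to describe what happens below them.

In this paper we extend the bivariate formula of BCAM to every dimension and to the skew-$t$ process. We also replace their differentiability condition by a necessary and sufficient one, and compare the optimal predictor with the linear predictor that they use.

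Section 2 treats the $t$ process, with the main result in Theorem 2.3. Section 3 treats the skew-$t$ process, Section 4 deals with prediction, and Section 5 concludes. Proofs are in the Appendix.

## 2 Smoothness and distribution of the $t$ process

Let $G$ be a stationary Gaussian process on $\mathbb R^d$ with zero mean, unit variance and continuous correlation $\rho\not\equiv1$. We call it the parent process. Let $\Omega$ be its correlation matrix at sites $\mathbf s_1,\dots,\mathbf s_n$. For $\nu>2$, let $V$ be a positive process, independent of $G$, with

$$
\mathrm E\exp\Big(-\sum_i u_iV(\mathbf s_i)\Big)=\det\big(I+2\Omega\operatorname{diag}(\mathbf u)\big)^{-\nu/2},\qquad u_i\ge0. \tag{2.1}
$$

For integer $\nu$ we take $V=G_1^2+\dots+G_\nu^2$, where the $G_l$ are independent copies of $G$. Other values of $\nu$ are allowed whenever $V$ exists. The density formulas only need $V$ to exist at the $n$ sites, which is always so when $n=2$ (BCAM, Remark 2). The standard $t$ process is

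$$
Y(\mathbf s)=\sqrt\nu\,G(\mathbf s)/\sqrt{V(\mathbf s)},
$$

and $t_\nu$ denotes its marginal density.

We write $(a)_b=\Gamma(a+b)/\Gamma(a)$. The notation $f\lesssim g$ means $f\le Cg$ for a constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$. From Theorem 2.1 of BCAM and its proof we take the identity

$$
\mathrm E\big[V(\mathbf 0)^{-1/2}V(\mathbf h)^{-1/2}\big]=\frac{\Gamma^2(\frac{\nu-1}2)}{2\,\Gamma^2(\frac\nu2)}\;{}_2F_1\Big(\frac12,\frac12;\frac\nu2;\rho^2(\mathbf h)\Big). \tag{2.2}
$$

We say that a stationary process has *smoothness of order $\tau$* if its spectral measure has a finite absolute moment of order $2\tau$. For an integer $\tau=m$, this is equivalent to being $m$ times mean-square differentiable (Stein, 1999).

**Theorem 2.1.** *Let $\tau\ge1$. Then $Y$ has smoothness of order $\tau$ if and only if $G$ does and $\nu>2\tau+2$.*

**Remark 1:** Theorem 2.2(c) of BCAM obtains $m$ derivatives when $\nu>4m+2$. The lower orders that it assigns for smaller $\nu$ are therefore not always exact. For example, $\nu=5$ suffices for one derivative and $\nu=7$ for two.

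More can be said when the spectral density $\varphi$ of $G$ satisfies

$$
\varphi(\boldsymbol\xi)\asymp(1+|\boldsymbol\xi|)^{-2\psi-d},\qquad \psi>1, \tag{2.3}
$$

as it does for the Matérn model with smoothness $\psi$. The spectrum of $Y$ then decays like that of a Matérn model with smoothness $\min(\psi,\nu/2-1)$.

**Theorem 2.2.** *Under (2.3), $Y$ has a spectral density satisfying*

$$
\varphi_Y(\boldsymbol\xi)\asymp(1+|\boldsymbol\xi|)^{-\min(2\psi,\,\nu-2)-d}.
$$

We turn to the vector $\mathbf Y=(Y(\mathbf s_1),\dots,Y(\mathbf s_n))^T$. Assume that $\Omega$ is nonsingular, with extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ and condition number $\kappa=\lambda_{\max}/\lambda_{\min}$. Choose a positive diagonal matrix $D$ such that

$$
A=I-D\Omega^{-1}D
$$

has spectral norm $\|A\|<1$. The choice $D=\lambda_{\min}^{1/2}I$ always works, because the eigenvalues of $A$ then lie in $[0,1-1/\kappa]$. For multi-indices $\mathbf k,\mathbf m\in\{0,1,\dots\}^n$, define coefficients by

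$$
\exp(\mathbf z^TA\mathbf z/2)=\sum_{\mathbf k}a_{\mathbf k}\mathbf z^{\mathbf k},\qquad
\det\big(I-A\operatorname{diag}(\mathbf z)\big)^{-\nu/2}=\sum_{\mathbf m}b_{\mathbf m}\mathbf z^{\mathbf m}.
$$

Both are finite sums. Let $A[\mathbf k]$ be the matrix of size $|\mathbf k|=\sum k_i$ in which row and column $i$ of $A$ are repeated $k_i$ times. Then $\mathbf k!\,a_{\mathbf k}$ is the hafnian of $A[\mathbf k]$, which is zero for odd $|\mathbf k|$. Likewise, $\mathbf m!\,b_{\mathbf m}$ is the $(\nu/2)$-permanent of $A[\mathbf m]$ (Vere-Jones, 1988). Finally, put

$$
h_{k,m}(y)=\frac{(\frac{\nu+1}2)_{k/2+m}}{(\frac\nu2)_m}\,(\sqrt2\,x)^k(1-x^2)^m,\qquad x=\frac y{\sqrt{\nu+y^2}}. \tag{2.4}
$$

**Theorem 2.3.** *Let $n\ge1$ and let $\Omega$ be nonsingular. Then:*

*a) The density of $\mathbf Y$ is*

$$
f_{\mathbf Y}(\mathbf y)=\det(I-A)^{\frac{\nu+1}2}\prod_{i=1}^nt_\nu(y_i)\sum_{r=0}^\infty T_r(\mathbf y),\qquad
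T_r(\mathbf y)=\sum_{|\mathbf k|/2+|\mathbf m|=r}a_{\mathbf k}b_{\mathbf m}\prod_{i=1}^nh_{k_i,m_i}(y_i). \tag{2.5}
$$

*The series in $r$ converges absolutely and uniformly on $\mathbb R^n$, at a geometric rate.*

*b) Let $\nu$ be an integer, $N=\nu+1$ and $D=\lambda_{\min}^{1/2}I$. Then every $T_r$ is nonnegative. If $f_K$ keeps only the terms $r\le K$, then for all $\mathbf y$*

$$
0\le1-\frac{f_K(\mathbf y)}{f_{\mathbf Y}(\mathbf y)}\le I_{1-1/\kappa}\Big(K+1,\frac{nN}2\Big)\le2^{nN/2}e^{-(K+1)/(2\kappa)}, \tag{2.6}
$$

*where $I_x(\cdot,\cdot)$ is the regularized incomplete Beta function. Moreover,*

$$
\Big(\frac{\lambda_{\min}^n}{\det\Omega}\Big)^{N/2}\le\frac{f_{\mathbf Y}(\mathbf y)}{\prod_it_\nu(y_i)}\le\Big(\frac{\lambda_{\max}^n}{\det\Omega}\Big)^{N/2}. \tag{2.7}
$$

**Remark 2:** For $n=2$, take $D=(1-\rho^2)^{1/2}I$. Then $A$ has zero diagonal and off-diagonal entry $\rho$. The only nonzero coefficients are $a_{(k,k)}=\rho^k/k!$ and $b_{(m,m)}=(\nu/2)_m\rho^{2m}/m!$, so

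$$
\sum_rT_r=\sum_{k,m\ge0}\frac{(\frac{\nu+1}2)^2_{k/2+m}}{k!\,m!\,(\frac\nu2)_m}(2\rho x_1x_2)^k\big\{\rho^2(1-x_1^2)(1-x_2^2)\big\}^m .
$$

The even and odd values of $k$ give the two Appell functions in Theorem 2.3 of BCAM.

**Remark 3:** By (2.7), the copula density is bounded away from zero and infinity. The probability that all $n$ coordinates exceed a high level $y$ is thus of order $y^{-n\nu}$, as under independence. In this respect the process differs from the elliptical $t$ model.

## 3 Distribution and smoothness of the skew-$t$ process

Let $X$ be a further independent copy of $G$, and let $\eta^2+\omega^2=1$ with $\omega>0$. The skew-$t$ process of BCAM is

$$
S(\mathbf s)=\sqrt\nu\,\big(\eta|X(\mathbf s)|+\omega G(\mathbf s)\big)/\sqrt{V(\mathbf s)}.
$$

With $x$ as in (2.4) and $\mathrm B$ the Beta function, define

$$
\begin{aligned}
g_{j,k,m}(y)={}&\frac{2^{1+(j+k)/2}\,(\frac\nu2+1)_{(j+k)/2+m}\,(1-x^2)^m}{\mathrm B(\frac12,\frac{\nu+1}2)\,(\frac\nu2)_m}\\
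&\times\int_{-\arctan(\eta x/\omega)}^{\pi/2}(\eta x\cos\theta+\omega\sin\theta)^j(\omega x\cos\theta-\eta\sin\theta)^k\cos^{\nu+2m}\theta\,d\theta .
\end{aligned}
$$

For integer $\nu$ the integrand is a trigonometric polynomial, so $g_{j,k,m}$ is an elementary function.

**Theorem 3.1.** *If $\Omega$ is nonsingular, then $\mathbf S=(S(\mathbf s_1),\dots,S(\mathbf s_n))^T$ has density*

$$
f_{\mathbf S}(\mathbf y)=\det(I-A)^{\frac{\nu+2}2}\prod_{i=1}^nt_\nu(y_i)\sum_{r=0}^\infty\ \sum_{|\mathbf j|+|\mathbf k|/2+|\mathbf m|=r}a_{2\mathbf j}\,a_{\mathbf k}\,b_{\mathbf m}\prod_{i=1}^ng_{2j_i,k_i,m_i}(y_i). \tag{3.1}
$$

*The series converges as in Theorem 2.3(a). Part (b) of that theorem holds with $N=\nu+2$, and with the skew-$t$ marginal density $t_\nu g_{0,0,0}$ in place of $t_\nu$ in (2.7).*

BCAM state that their differentiability result carries over to $S$. The next theorem shows that this fails beyond the first derivative.

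**Theorem 3.2.** *Let $\eta\ne0$ and $\tau\ge1$. Then $S$ has smoothness of order $\tau$ if and only if $G$ does, $\nu>2\tau+2$ and $\tau<3/2$. In particular, $S$ is never twice mean-square differentiable.*

## 4 Optimal prediction versus optimal linear prediction

Add a site $\mathbf s_0$, and build $A$, $a_{\mathbf k}$ and $b_{\mathbf m}$ from the correlation matrix of all $n+1$ sites, assumed nonsingular. By uniform convergence we may multiply (2.5) by $y_0$ and integrate term by term. This gives the optimal predictor

$$
\mathrm E[Y(\mathbf s_0)\mid\mathbf Y=\mathbf y]=\frac{\det(I-A)^{\frac{\nu+1}2}\prod_{i=1}^nt_\nu(y_i)}{f_{\mathbf Y}(\mathbf y)}\sum_{r=0}^\infty\ \sum_{|\mathbf k|/2+|\mathbf m|=r}a_{\mathbf k}b_{\mathbf m}\,e_{k_0,m_0}\prod_{i=1}^nh_{k_i,m_i}(y_i).
$$

Here $e_{k,m}=\int y\,h_{k,m}(y)t_\nu(y)\,dy$. It equals $\sqrt{\nu/2}\;k!!\,\Gamma(\frac{\nu-1}2+m)/\Gamma(\frac\nu2+m)$ for odd $k$ and vanishes for even $k$. The skew-$t$ predictor follows from (3.1) in the same way.

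We now measure what linear prediction loses. Fix a unit vector $\mathbf e$, and predict $Y(\mathbf 0)$ from observations on a set $\mathcal D_\delta$ with

$$
\{j\delta\mathbf e:\ j=1,\dots,\lfloor1/\delta\rfloor\}\subset\mathcal D_\delta\subset\{\mathbf s:|\mathbf s|\ge\delta\}.
$$

A grid of mesh $\delta$ with the origin removed is an example. Let $M_{\rm lin}(\delta)$ and $M_{\rm opt}(\delta)$ be the mean squared errors of the optimal linear predictor and of the conditional mean.

**Theorem 4.1.** *Let $\nu\ge3$ be an integer and assume (2.3). As $\delta\to0$:*

*a) $M_{\rm lin}(\delta)\asymp\delta^{\min(2\psi,\,\nu-2)}$;*

*b) $\delta^{2\psi}\lesssim M_{\rm opt}(\delta)\lesssim\delta^{2\psi}+\delta^\gamma$ for every positive $\gamma$ smaller than*

$$
\gamma^*=\min\Big\{\frac{\nu-2}2\min(\psi+1,\nu),\ \nu+1\Big\}.
$$

Since $\gamma^*>\nu-2$, the ratio $M_{\rm lin}/M_{\rm opt}$ is bounded if and only if $\nu\ge2\psi+2$. Otherwise it grows at least like a power of $1/\delta$.

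If $\nu\ge5$ and $\nu>2\psi-1$, then $\gamma^*>2\psi$, so $M_{\rm opt}$ has the Gaussian order $\delta^{2\psi}$. For instance, $\nu=5$ and $\psi=5/2$ give $M_{\rm lin}\asymp\delta^3$ and $M_{\rm opt}\asymp\delta^5$.

**Remark 4:** The upper bound in (b) is attained without summing any series. Let $x_j$ be the transform (2.4) of $Y(j\delta\mathbf e)$, and put $v_j=1-x_j^2$ and $c_j=(-1)^{j-1}\binom nj$. The predictor is

$$
\widehat Y=\frac{\sqrt\nu\;\hat x}{\sqrt{\max(\hat v,\ v_1^a/4)}},\qquad \hat x=\sum_{j=1}^nc_jx_j,\qquad\hat v=\sum_{j=1}^nc_jv_j, \tag{4.1}
$$

where $n$ and $a$ depend only on $\nu$, $\psi$ and $\gamma$.

## 5 Concluding remarks

We have obtained the finite dimensional densities and the exact order of mean-square differentiability of the $t$ and skew-$t$ processes. We have also identified when linear prediction of a smooth $t$ process loses in rate.

Some limitations remain. By (2.6), $K=O(\kappa\{n\nu+\log(1/\varepsilon)\})$ gives relative accuracy $\varepsilon$, but the number of multi-indices grows exponentially with $n$. The formulas are therefore suited to small blocks of sites, as in composite likelihoods of order higher than two. We have not addressed the existence of $V$ for non-integer $\nu$. Theorem 4.1 also leaves open the exact order of $M_{\rm opt}$ when $\nu\le4$ or $\nu\le2\psi-1$.

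## A Appendix

### A.1 Proof of Theorems 2.1 and 3.2

Let $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ be independent draws from the spectral measure of $G$, which is symmetric and not concentrated at zero. Put $\Xi_j=\boldsymbol\xi_1+\dots+\boldsymbol\xi_j$. If $J$ is an independent nonnegative integer random variable, then $\mathrm E\rho(\mathbf h)^J$ is the characteristic function of $\Xi_J$.

If $\mathrm E|\boldsymbol\xi_1|^{2\tau}<\infty$, then $\mathrm E|\Xi_j|^{2\tau}\asymp j^\tau$. The lower bound is Jensen's inequality and the upper bound is the Marcinkiewicz–Zygmund inequality. Hence, provided $\mathrm P(J=1)>0$,

$$
\mathrm E|\Xi_J|^{2\tau}<\infty\iff\mathrm E|\boldsymbol\xi_1|^{2\tau}<\infty\ \text{ and }\ \mathrm EJ^\tau<\infty. \tag{A.1}
$$

The right side of (2.2) is proportional to $\mathrm E\rho^{J_1}$, where $J_1$ is even and

$$
\mathrm P(J_1=2k)\propto\frac{(\frac12)_k^2}{k!\,(\frac\nu2)_k}\asymp(1+k)^{-\nu/2}. \tag{A.2}
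$$

The correlation of $Y$ is therefore $\mathrm E\rho^{J}$ with $J=J_1+1$. By (A.2), $\mathrm EJ^\tau<\infty$ exactly when $\nu>2\tau+2$. Together with (A.1), this proves Theorem 2.1.

For the skew-$t$ process, $\mathrm E[S(\mathbf 0)S(\mathbf h)]$ is $\nu$ times the product of (2.2) and

$$
\omega^2\rho+\eta^2\,\mathrm E|X(\mathbf 0)X(\mathbf h)|=\omega^2\rho+\frac{2\eta^2}\pi\,{}_2F_1\Big(-\frac12,-\frac12;\frac12;\rho^2\Big).
$$

This expression equals $\mathrm E\rho^{J_2}$, where $\mathrm P(J_2=1)=\omega^2>0$, $\mathrm P(J_2=2k)\asymp(1+k)^{-5/2}$, and no other values occur. Centring $S$ changes the spectral measure only at the origin. We may thus apply (A.1) to the independent sum $J=J_1+J_2$. Since $\mathrm EJ_2^\tau<\infty$ exactly when $\tau<3/2$, Theorem 3.2 follows. ∎

### A.2 Proof of Theorem 2.2

By (A.2), $\varphi_Y=\sum_{j\text{ odd}}p_j\varphi^{*j}$ with $p_j\asymp j^{-\nu/2}$.

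The density $\varphi$ is bounded and symmetric, with finite second moments. By the local limit theorem (Bhattacharya and Ranga Rao, 1976, Theorem 19.1), the density of $\Xi_j/\sqrt j$ converges uniformly to a nondegenerate normal density. Write $u=|\boldsymbol\xi|$. It follows that $\sup\varphi^{*j}\lesssim j^{-d/2}$ for all $j$, and that $\varphi^{*j}(\boldsymbol\xi)\gtrsim j^{-d/2}$ for $j\ge\max(j_0,u^2)$, with $j_0$ fixed.

The terms with $j>u^2$ therefore have a sum of order $(1+u)^{2-\nu-d}$. Together with the term $j=1$, this gives the lower bound. It remains to bound the terms with $2\le j\le u^2$.

Fix $q\ge(\nu+d)/2$, and let $\varphi_0$ be the restriction of $\varphi$ to the ball of radius $b=u/(2q\sqrt d)$. Telescoping gives

$$
\varphi^{*j}-\varphi_0^{*j}\le j\sup(\varphi-\varphi_0)\lesssim j\,u^{-2\psi-d}.
$$

To bound $\varphi_0^{*j}(\boldsymbol\xi)$, split the $j$ summands into two groups of nearly equal size. One group must have a sum of norm at least $u/2$, while the sum of the other has density $O(j^{-d/2})$.

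For independent centred variables bounded by $b$, with total variance at most $v$, the inequality of Bennett (1962) gives $\mathrm P(|\text{sum}|\ge z)\le2\{ev/(zb)\}^{z/b}$. Apply it to each coordinate of the truncated summands, with $z=u/(2\sqrt d)$ and $v=O(j)$. We obtain

$$
\varphi^{*j}(\boldsymbol\xi)\lesssim j\,u^{-2\psi-d}+j^{-d/2}(j/u^2)^q .
$$

Multiply by $p_j$ and sum over $j\le u^2$. The second term contributes $O(u^{2-\nu-d})$. The first contributes $O(u^{-2\psi-d})$ if $\nu>4$. If $\nu\le4$, it contributes $O(u^{4-\nu-2\psi-d}\log(eu))$, which is $O(u^{2-\nu-d})$ because $\psi>1$. ∎

### A.3 Proof of Theorem 2.3

Steps 1, 2 and 4 cover both processes. In the $t$ case the latent variables are $G,V$ and $N=\nu+1$. In the skew-$t$ case they are $X,G,V$ and $N=\nu+2$.

*Step 1: the latent likelihood ratio.* Divide the Gaussian variables at $\mathbf s_i$ by $D_{ii}$, and divide $V(\mathbf s_i)$ by $D_{ii}^2$. The observations are unchanged, and $\Omega$ becomes $\Sigma=(I-A)^{-1}$, both as a covariance matrix and in (2.1). Let $\mathrm P_0$ be the law of the latent variables when $\Sigma=I$. Under $\mathrm P_0$ they are independent standard normal and $\chi^2_\nu$ variables.

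Relative to $\mathrm P_0$, the vector $\mathbf G$ has density $\det(I-A)^{1/2}\exp(\mathbf G^TA\mathbf G/2)$, and likewise for $\mathbf X$. We claim that $\mathbf V$ has density

$$
\det(I-A)^{\nu/2}\sum_{\mathbf m}b_{\mathbf m}\prod_i\frac{(V_i/2)^{m_i}}{(\nu/2)_{m_i}}. \tag{A.3}
$$

Fix $\alpha\in(\|A\|,1)$. The generating function of the $b_{\mathbf m}$ is holomorphic near the closed polydisc of radius $1/\alpha$, so $|b_{\mathbf m}|\le C\alpha^{|\mathbf m|}$. Since $(\nu/2)_m\ge m!$, the terms of the sum with $|\mathbf m|=l$ have total absolute value at most $C(\alpha\sum_iV_i/2)^l/l!$. The series is thus dominated by a $\mathrm P_0$-integrable function.

With $z_i=1/(1+2u_i)$ we have $\mathrm E_0[(V_i/2)^me^{-u_iV_i}]=(\nu/2)_m\,z_i^{\nu/2+m}$. The Laplace transform of the measure with density (A.3) is therefore

$$
\Big\{\frac{\det(I-A)\prod_iz_i}{\det(I-A\operatorname{diag}(\mathbf z))}\Big\}^{\nu/2}=\det\big(I+2\Sigma\operatorname{diag}(\mathbf u)\big)^{-\nu/2}.
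$$

Uniqueness of Laplace transforms proves the claim.

*Step 2: conditioning.* Multiply the latent densities. The product is $\det(I-A)^{N/2}\sum_rL_r$, where $L_r$ collects the terms of total degree $2r$ in the Gaussian variables and the $\sqrt{V_i}$. Let $R$ be the Euclidean norm of the vector formed by all these variables. The bounds of Step 1 and the multinomial theorem give

$$
|L_r|\le C(\alpha R^2/2)^r/r!.
$$

Under $\mathrm P_0$, this vector has a density equal to a homogeneous function times $e^{-R^2/2}$. Hence $R^2\sim\chi^2_{nN}$, and $R$ is independent of the direction of the vector. The observations depend only on that direction. With $c=nN/2$, conditioning on the observations gives

$$
\mathrm E_0\big[\,|L_r|\ \big|\ \mathbf y\big]\le C\alpha^r(c)_r/r! .
$$

The joint density of the observations, divided by the product of their marginal densities, is therefore

$$
\det(I-A)^{N/2}\sum_r\mathrm E_0[L_r\mid\mathbf y], \tag{A.4}
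$$

with uniform geometric convergence. The explicit terms computed below are continuous in $\mathbf y$, so bounds that hold almost everywhere hold everywhere.

*Step 3: the terms in the $t$ case.* Under $\mathrm P_0$ the sites are independent. At site $i$ we have $G_i=R_ix_i$ and $V_i=R_i^2(1-x_i^2)$, where $R_i^2\sim\chi^2_{\nu+1}$ is independent of $x_i$. Hence

$$
\mathrm E_0[G_i^k(V_i/2)^m\mid y_i]=(\nu/2)_m\,h_{k,m}(y_i).
$$

Thus $\mathrm E_0[L_r\mid\mathbf y]=T_r(\mathbf y)$, which proves (a).

*Step 4: the error bound.* For integer $\nu$, the observations are functions of an $n\times N$ matrix $Z$ with independent $N_n(\mathbf 0,\Sigma)$ columns. Its likelihood ratio against $\Sigma=I$ is $\det(I-A)^{N/2}\exp(R^2H/2)$, where

$$
H=\operatorname{tr}(Z^TAZ)/\operatorname{tr}(Z^TZ)\in[0,\alpha_0],\qquad\alpha_0=1-1/\kappa .
$$

Since $H$ depends only on the direction of $Z$, integrating over $R$ shows that the sum in (A.4) equals $\mathrm E_0[(1-H)^{-c}\mid\mathbf y]$. This lies between $1$ and $\kappa^c$. As $\det(I-A)=\lambda_{\min}^n/\det\Omega$, we obtain (2.7).

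The same identity holds with $tA$ in place of $A$, for $0\le t\le1$. The term $L_r$ is homogeneous of degree $r$ in $A$, so comparing powers of $t$ gives

$$
\mathrm E_0[L_r\mid\mathbf y]=\frac{(c)_r}{r!}\,\mathrm E_0[H^r\mid\mathbf y]\ge0 .
$$

By the formula for the negative binomial tail,

$$
\sum_{r>K}\frac{(c)_r}{r!}H^r=(1-H)^{-c}I_H(K+1,c)\le(1-H)^{-c}I_{\alpha_0}(K+1,c).
$$

Taking conditional expectations gives the first bound in (2.6). The second is trivial if $\alpha_0=0$. Otherwise, Markov's inequality with the negative binomial generating function at $\alpha_0^{-1/2}$ gives

$$
I_{\alpha_0}(K+1,c)\le(1+\sqrt{\alpha_0})^c\alpha_0^{(K+1)/2}\le2^ce^{-(K+1)/(2\kappa)}.\qquad∎
$$

### A.4 Proof of Theorem 3.1

Only Step 3 changes. At one site, under $\mathrm P_0$, we need $\mathrm E_0[X^jG^k(V/2)^m\mid S=y]$. By the symmetry $X\mapsto-X$, it vanishes for odd $j$. For even $j$ we may restrict to $X>0$ and double the density.

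Put $U=\eta X+\omega G$ and $U'=\omega X-\eta G$. Before the restriction these are independent standard normal variables. Use the coordinates

$$
U=\varrho\,x\cos\theta,\qquad\sqrt V=\varrho\sqrt{1-x^2}\cos\theta,\qquad U'=\varrho\sin\theta,\qquad|\theta|<\pi/2 .
$$

Then $\varrho$, $x$ and $\theta$ are independent. We have $\varrho^2\sim\chi^2_{\nu+2}$, the variable $\sqrt\nu\,x/\sqrt{1-x^2}$ has density $t_\nu$, and $\theta$ has density $\cos^\nu\theta/\mathrm B(\frac12,\frac{\nu+1}2)$. Moreover,

$$
X=\varrho(\eta x\cos\theta+\omega\sin\theta),\qquad G=\varrho(\omega x\cos\theta-\eta\sin\theta).
$$

So $X>0$ exactly when $\theta>-\arctan(\eta x/\omega)$, and on this event $S=\sqrt\nu\,x/\sqrt{1-x^2}$. Let $f_S$ be the marginal density. Integrating over $\varrho$ and $\theta$ gives, for even $j$,

$$
f_S(y)\,\mathrm E_0[X^jG^k(V/2)^m\mid S=y]=(\nu/2)_m\,t_\nu(y)\,g_{j,k,m}(y).
$$

Substitution in (A.4) gives (3.1), and Step 4 gives the bounds. ∎

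### A.5 Proof of Theorem 4.1

*Step 1: linear prediction and the lower bound.* We recall the standard argument that a spectral density $f\asymp(1+|\boldsymbol\xi|)^{-\beta-d}$ gives a linear prediction error of order $\delta^\beta$.

Take an integer $p>\beta/2$. Up to sign, the $p$-th difference with step $\delta\mathbf e$ is the error of a linear predictor. Its variance is at most a constant times $\int\min(1,\delta|\boldsymbol\xi|)^{2p}f\lesssim\delta^\beta$.

Conversely, let $\chi(\mathbf s)=\int e^{i\boldsymbol\xi\cdot\mathbf s}\hat\chi(\boldsymbol\xi)\,d\boldsymbol\xi$ be smooth, supported in the open unit ball, with $\chi(\mathbf 0)=1$. If $\Pi(\boldsymbol\xi)=1-\sum_j\lambda_je^{i\boldsymbol\xi\cdot\mathbf s_j}$ with all $|\mathbf s_j|\ge\delta$, then $\int\Pi(\boldsymbol\xi)\,\delta^d\hat\chi(\delta\boldsymbol\xi)\,d\boldsymbol\xi=1$. The Cauchy–Schwarz inequality gives $1\lesssim\delta^{-\beta}\int|\Pi|^2f$.

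Part (a) now follows from Theorem 2.2. For the lower bound in (b), reveal all of $V$ and the values of $G$ on $\mathcal D_\delta$. The optimal error then equals $\nu\,\mathrm E[1/V(\mathbf 0)]$ times the kriging variance of $G$, which is of order $\delta^{2\psi}$.

*Step 2: setting for the upper bound.* Choose $a$ and $\gamma'$ with

$$
1\le a<\tfrac12\min(\psi+1,\nu),\qquad\gamma<\gamma'<\min\{a(\nu-2),\nu+1\}.
$$

Let $\epsilon>0$ be small. Take integers $p>\psi$ and $L\ge1+(\psi-1)/\epsilon$, and use (4.1) with $n=2Lp$. The weights satisfy $\sum_jc_jP(j)=P(0)$ for every polynomial $P$ of degree less than $n$.

Let $Z_j=(G,G_1,\dots,G_\nu)(j\delta\mathbf e)$ and $F(z)=z/|z|$. Then $x_j$ is the first coordinate of $F(Z_j)$, and $v_j$ is the squared norm of the other coordinates. Put

$$
R=|Z_0|,\qquad w=\sqrt{v_0},\qquad u=\delta/R,\qquad\sigma=\delta^\psi .
$$

We have $Y(\mathbf 0)=\sqrt\nu\,x_0/w$. The variable $R^2\sim\chi^2_{\nu+1}$ is independent of $(x_0,w)$, and $\mathrm P(w\le s)\lesssim s^\nu$. For every $q\ge0$,

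$$
\mathrm E\big[(1+R)^qu^{a(\nu-2)};\,u\le1\big]\le\mathrm E\big[(1+R)^qu^{\gamma'}\big]\lesssim\delta^{\gamma'}. \tag{A.5}
$$

Let $Q$ be the vector polynomial of degree less than $p$ with $Q(j)=Z_j$ for $0\le j<p$. For $j\le n$, the Gaussian vector $Q(j)-Z_0$ is a combination of first differences, so its coordinates have standard deviation $O(\delta)$. The vector $Z_j-Q(j)$ is a combination of $p$-th differences, so by Step 1 its coordinates have standard deviation $O(\sigma)$. Define

$$
\Lambda=1+R+\max_{j\le n}\Big(\frac{|Q(j)-Z_0|}\delta+\frac{|Z_j-Q(j)|}\sigma\Big).
$$

Gaussian regression on $Z_0$ gives $\mathrm E[\Lambda^q\mid Z_0]\lesssim(1+R)^q$ for every $q\ge0$.

*Step 3: the regular event.* Suppose that

$$
\Lambda\le\delta^{-\epsilon},\qquad R\ge\delta^{1-2\epsilon},\qquad w\ge\delta^{-2a\epsilon}u^a. \tag{A.6}
$$

Put $t=\Lambda u$ and $\zeta=\Lambda\sigma/R=t\delta^{\psi-1}$. Then $\delta\le t\le\delta^\epsilon$, $\zeta\le t^\psi$ and $t^a\le\delta^{a\epsilon}w$.

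For small $\delta$, all $Z_j$ and $Q(j)$ with $j\le n$ lie within $R/2$ of $Z_0$. On that ball the $l$-th derivatives of $F$ are $O(R^{-l})$. Let $P$ be the Taylor polynomial of $F$ at $Z_0$, of degree $L-1$, composed with $Q$. It has degree less than $Lp$, it satisfies $P(0)=F(Z_0)$, and

$$
|F(Z_j)-P(j)|\lesssim\Lambda\sigma/R+t^L\lesssim\zeta .
$$

Also $\sqrt{v_j}\le w+Ct$. The weights $c_j$ reproduce the coordinates of $P$ and their squares, so

$$
|\hat x-x_0|\lesssim\zeta,\qquad|\hat v-w^2|\lesssim\zeta(w+t).
$$

Since $\zeta(w+t)\le t^aw+t^{2a}\le2\delta^{a\epsilon}w^2$, we have $\hat v\ge w^2/2$ for small $\delta$.

Next, $v_1^a/4\le w^2$. If $Ct\le w$, this follows from $v_1^a\le v_1\le4w^2$. Otherwise it follows, for small $\delta$, from $v_1^a\le(2Ct)^{2a}$. Taking the maximum in (4.1) therefore does not increase the distance to $w^2$. Consequently,

$$
|\widehat Y-Y(\mathbf 0)|^2\lesssim\Big(\frac\zeta w+\frac{\zeta(w+t)}{w^3}\Big)^2\lesssim\Lambda^4\,\frac{\sigma^2}{R^2}\,\big(w^{-4}+u^2w^{-6}\big).
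$$

For fixed $u\le1$, the bound $\mathrm P(w\le s)\lesssim s^\nu$ gives

$$
\mathrm E\big[w^{-4}+u^2w^{-6};\,w\ge u^a\big]\lesssim
\begin{cases}
1,&\nu\ge6,\\
1+u^{2-a},&\nu=5,\\
\log(e/u)+u^{2-2a},&\nu=4,\\
u^{-a}+u^{2-3a},&\nu=3.
\end{cases}
$$

Because $2a<\psi+1<2\psi$, each of these is $O(1+u^{a(\nu-2)-2\psi})$. Now use $\sigma^2/R^2=u^{2\psi}R^{2\psi-2}$, the conditional moments of $\Lambda$, and (A.5). The event (A.6) contributes $O(\sigma^2+\delta^{\gamma'})$ to the mean squared error.

*Step 4: the exceptional events.* We always have $|Y(\mathbf 0)|\lesssim1/w$ and $|\widehat Y|\lesssim v_1^{-a/2}$. Given $Z_0$, the vector $Z_1$ is Gaussian with mean $\rho(\delta\mathbf e)Z_0$ and covariance $(1-\rho^2(\delta\mathbf e))I$, where $1-\rho^2(\delta\mathbf e)\asymp\delta^2$. Since $2a<\nu$, this gives $\mathrm E[V(\delta\mathbf e)^{-a}\mid Z_0]\lesssim\delta^{-2a}$. From $v_1^{-1}=1+G(\delta\mathbf e)^2/V(\delta\mathbf e)$ we then obtain

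$$
\mathrm E[\widehat Y^2\mid Z_0]\lesssim(1+1/u)^{2a}. \tag{A.7}
$$

The complement of (A.6) is covered by three events.

1. The event $\Lambda>\delta^{-\epsilon}$ has probability $O(\delta^q)$ for every $q$. Since $2a<\nu$, both $\widehat Y$ and $Y(\mathbf 0)$ have a bounded moment of some order greater than two. By Hölder's inequality the contribution is $O(\delta^\gamma)$.
2. The event $R<\delta^{1-2\epsilon}$ has probability $O(\delta^{(1-2\epsilon)(\nu+1)})$. By (A.7) and the independence of $R$ and $w$, it contributes $O(\delta^{\nu+1-C'\epsilon})$.
3. Consider the event $R\ge\delta^{1-2\epsilon}$, $w<\delta^{-2a\epsilon}u^a$. By (A.7) it suffices to integrate $w^{-2}+u^{-2a}$ over it. Integration over $w$ gives $O(\delta^{-C'\epsilon}u^{a(\nu-2)})$. By (A.5) the contribution is $O(\delta^{\gamma'-C'\epsilon})$.

The constant $C'$ depends only on $\nu$ and $a$. Choosing $\epsilon<(\gamma'-\gamma)/C'$ in Step 2 gives $\mathrm E|\widehat Y-Y(\mathbf 0)|^2\lesssim\delta^{2\psi}+\delta^\gamma$. ∎
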